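# A Short Convergence Proof for an Exact Penalty-Lagrangian Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm ExPAL of Di Pillo, Liuzzi and Lucidi treats nonlinear programs with equality constraints and bounds by taking truncated Newton steps on an exact merit function. A short, self-contained proof of its convergence theorem is given for twice continuously differentiable data. One expansion of the gradient of the merit function settles both tests that govern the penalty parameter, and the local analysis reduces to linearizations at the solution.

The two constraint qualifications of the original theorem turn out to be incompatible as soon as there is an equality constraint. The proof is therefore carried out under weaker assumptions: a rank condition at the zeros of the equality constraints, and the absence of infeasible stationary points of an infeasibility measure. The penalty parameter is then reduced finitely many times, and every accumulation point is a KKT pair. Convergence to a pair satisfying the strong second order sufficient condition is superlinear if the curvature tolerance is small. The iterates are bounded if the final penalty parameter is below a threshold. This last restriction is void under the original hypotheses, and cannot be dropped under the weaker ones.

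## 1. Introduction

This note concerns the problem

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad l\le x\le u, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are of class $C^2$, $m\le n$, and $l<u$ are vectors of $\mathbb R^n$. Its feasible set is $\mathcal F$. We put

$$v=(x,\lambda),\quad L=f+\lambda^Th,\quad g=\nabla_xL,\quad H=\nabla_x^2L,\quad A=\nabla h\in\mathbb R^{n\times m}.$$

The bounds are written as $b_j(x)\le0$, $j=1,\dots,2n$. Thus a bound $j$ on the variable $i$ has $b_j=l_i-x_i$ or $b_j=x_i-u_i$, and its gradient $a_j$ is $-e_i$ or $e_i$. The other bound on the same variable is denoted by $j'$, so that $b_j+b_{j'}=l_i-u_i<0$. We call $v$ a *KKT pair* if $x\in\mathcal F$ and $g+\sum_j\mu_ja_j=0$ for some $\mu_j\ge0$ with $\mu_jb_j=0$.

Di Pillo, Liuzzi and Lucidi [4] proposed the algorithm ExPAL for Problem (1). It combines a merit function from [7, 8] with an active-set Newton direction [1, 11], computed inexactly as in [5, 13]. Their main theorem [4, Proposition 5.1] asserts global and superlinear convergence. Its proof expands the directional derivative of the merit function term by term, and occupies three appendices. It also takes the properties of the merit function from [7, 8], the conjugate gradient estimates from [13], and the last three assertions from [5]. We know of no other proof. The later works [2, 9] concern a different algorithm and a different merit function.

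Our proof imports none of these results and never expands that derivative. The gradient of the merit function is a continuous matrix times a vector of KKT residuals. For small values of the penalty parameter it has a simple leading part, formula (14) below, which controls both tests of the algorithm. Near a solution it suffices to linearize the residuals.

The hypotheses of [4] need attention, because they force $m=0$ (Proposition 2.1). We do not use this as a shortcut. We work with arbitrary $m$ under Assumptions A and B, which follow from the hypotheses of [4] and can be met when $m\ge1$. All the conclusions persist, except that boundedness of the multipliers is obtained when the final penalty parameter is below a threshold. The threshold is infinite under the hypotheses of [4], so the original theorem is recovered in full. Remarks 1, 2 and 4 record two parameter conventions and one misprint that must be taken into account when reading that theorem.

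Several ingredients are known. Automatic penalty tests go back to Glad and Polak [12]. Inequalities like Proposition 4.2(ii) are standard for exact augmented Lagrangians [6, 9], and the order of the eliminations in Proposition 4.2(i) is that of [4, Appendix C]. Proposition 3.1(i) is from [13], and Proposition 4.3(i) combines the arguments of [3, 11]. The acceptance of the unit step adapts an idea of Facchinei [10], and the treatment of isolated limit points is that of [14]. All of these are proved below in the form needed.

We use the following notation. Norms are Euclidean and $t_+=\max\{t,0\}$. An index set used as a subscript selects components of a vector or rows of a matrix. A prime on a map denotes its Jacobian, and a bar denotes evaluation at $\bar v$. The letter $C$ stands for positive constants that may change from line to line. The index of a sequence is usually omitted. Finally, $\mathcal M_0(x)=\{i:l_i<x_i<u_i\}$.

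**Definition 1 (LICQ).** A point $x\in\mathcal F$ satisfies the linear independence constraint qualification if $A_{\mathcal M_0(x)}$ has rank $m$.

**Definition 2 (EMFCQ).** A point $x$ satisfies the extended Mangasarian-Fromovitz constraint qualification if the equation $A\nu+\sum_{j:\,b_j\ge0}\sigma_ja_j=0$ has no nonzero solution $(\nu,\sigma)$ with $\sigma\ge0$.

**Definition 3 (SSOSC).** A KKT pair $\bar v$ satisfies the strong second order sufficient condition if

$$\bar c:=\inf\{p^T\bar Hp:\ \|p\|=1,\ \bar A^Tp=0,\ p_i=0\text{ whenever }\bar g_i\ne0\}>0,$$

where $\inf\emptyset=+\infty$.

Sections 2 and 3 describe the merit function and the direction. Section 4 relates them, and Section 5 proves the convergence theorem. Appendix A gives an example with unbounded multipliers.

## 2. The exact penalty-Lagrangian function

### 2.1. The merit function $P$

Fix a positive vector $\alpha\in\mathbb R^n$ and let $\mathcal S=\{x:l-\alpha<x<u+\alpha\}$. For $\varepsilon>0$ and a bound $j$ on the variable $i$, define

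$$r_j=\alpha_i-b_j,\qquad \beta_j=\frac{b_{j'}^2}{b_j^2+b_{j'}^2},\qquad w_i=\beta_jb_j^2=\beta_{j'}b_{j'}^2,$$

$$\mu_j=-\beta_ja_j^Tg,\qquad \phi_j=\max\{b_j,-\varepsilon r_j\mu_j\}.$$

The vectors $r$, $\mu$, $\phi$ are $(r,s)$, $(\rho,\sigma)$, $(\phi_l,\phi_u)$ in [4]. With $W=\operatorname{diag}\{w\}$, the merit function on $\mathcal S\times\mathbb R^m$ is $P=Q+\|\varphi\|^2$, where

$$Q=L+\frac{\|h\|^2}{2\varepsilon}+\sum_j\Big(\mu_j\phi_j+\frac{\phi_j^2}{2\varepsilon r_j}\Big),\qquad \varphi=A^TWg+\|h\|^2\lambda .$$

The definitions give

$$\mu_ja_j+\mu_{j'}a_{j'}=-g_ie_i,\qquad \mu_{j'}=O(b_j^2),\qquad w_i=O(b_j^2), \tag{2}$$

the estimates being uniform on bounded sets.

At a KKT pair, either $g_i=0$ or some bound $j$ on $i$ has $b_j=0$ and $\beta_j=1$. Hence the functions $\mu_j$ give the unique multipliers of the bounds, and KKT pairs correspond homeomorphically to the KKT-tuples of [4]. Also $Wg=0$ and $\varphi=0$ at such a pair. Since $\phi_j=0$ means $b_j\le0$, $\mu_j\ge0$ and $\mu_jb_j=0$, we obtain from (2) that

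$$v\text{ is a KKT pair}\iff h=0\text{ and }\phi=0. \tag{3}$$

### 2.2. The gradient of $P$

The identity

$$\mu_j\phi_j+\frac{\phi_j^2}{2\varepsilon r_j}=\frac{(b_j+\varepsilon r_j\mu_j)_+^2}{2\varepsilon r_j}-\frac{\varepsilon r_j\mu_j^2}{2} \tag{4}$$

shows that $P$ is of class $C^1$. The partial derivatives of (4) with respect to $\mu_j$, $b_j$ and $r_j$ are $\phi_j$, $\mu_j+\phi_j/(\varepsilon r_j)$ and $-\phi_j^2/(2\varepsilon r_j^2)$. Since $\nabla r_j=-a_j$ and $g+\sum_j\mu_ja_j=0$, it follows that

$$\begin{aligned}\nabla Q&=\Big(\frac1\varepsilon\Big[Ah+\sum_j\kappa_j\phi_ja_j\Big],\ h\Big)+\sum_j\phi_j\nabla\mu_j,\qquad \kappa_j=\frac1{r_j}+\frac{\phi_j}{2r_j^2},\\ \nabla P&=\nabla Q+2(\varphi')^T\varphi .\end{aligned} \tag{5}$$

### 2.3. Assumptions and level sets

We measure infeasibility on $\mathcal S$ by

$$V(x)=\frac12\|h\|^2+\sum_j\frac{(b_j)_+^2}{2r_j},\qquad \nabla V=Ah+\sum_j\Big(\frac{(b_j)_+}{r_j}+\frac{(b_j)_+^2}{2r_j^2}\Big)a_j .$$

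**Assumption A.** The matrix $A_{\mathcal M_0(x)}$ has rank $m$ at every $x$ in the closure of $\mathcal S$ with $h(x)=0$.

**Assumption B.** The function $V$ has no stationary point in $\mathcal S\setminus\mathcal F$.

Assumption A includes the LICQ on $\mathcal F$. The hypotheses of [4] are the LICQ on $\mathcal F$ and the EMFCQ on $\mathcal S\setminus\mathcal F$.

**Proposition 2.1.**

(i) *The hypotheses of [4] imply $m=0$, and $m=0$ implies Assumptions A and B.*

(ii) *For any $m$, the LICQ on $\mathcal F$ implies Assumption A when $\|\alpha\|$ is small enough. Assumption B holds if $h$ is affine and $\mathcal F\ne\emptyset$.*

*Proof.* Point (i). If $m\ge1$, let $x$ minimize $h_1$ on the box $[l,u]$. Then $\nabla h_1(x)+\sum_{j:\,b_j=0}\sigma_ja_j=0$ for some $\sigma\ge0$. This violates the LICQ if $x\in\mathcal F$, and the EMFCQ otherwise. If $m=0$, Assumption A is void, and Assumption B holds because violated bounds belong to distinct variables.

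Point (ii). Suppose that Assumption A fails at points $x^k$ for vectors $\alpha^k\to0$. Along a subsequence $x^k\to\bar x\in\mathcal F$, and eventually $\mathcal M_0(x^k)\supseteq\mathcal M_0(\bar x)$. The LICQ at $\bar x$ then gives rank $m$ at $x^k$, a contradiction. If $h$ is affine and $\mathcal F\neq\emptyset$, then $V$ is convex and its set of minimizers is $\mathcal F$. □

We have

$$\varphi=N\lambda+A^TW\nabla f,\qquad N=A^TWA+\|h\|^2I .$$

Since $w_i>0$ on $\mathcal M_0(x)$, the matrix $N$ is positive definite whenever $h\ne0$ or $A_{\mathcal M_0(x)}$ has rank $m$.

From now on we fix $v^0\in\mathcal S\times\mathbb R^m$ and $\varepsilon^0>0$, consider only $\varepsilon\le\varepsilon^0$, and put

$$\Omega(\varepsilon)=\{v\in\mathcal S\times\mathbb R^m:P(v;\varepsilon)\le P(v^0;\varepsilon)\}.$$

**Proposition 2.2.** *Let Assumption A hold. The constants below do not depend on $v$ or $\varepsilon$.*

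(i) *On $\mathcal S\times\mathbb R^m$ we have $\|\lambda\|\le C(1+\|\varphi\|)$ and $\|\varphi\|\le C(\|\nabla P\|+\|h\|+\|\phi\|)$.*

(ii) *There is $\varepsilon_*>0$, depending only on Problem (1) and $\alpha$, such that $\varepsilon\|\lambda\|^2\le C$ on $\Omega(\varepsilon)$ whenever $\varepsilon\le\varepsilon_*$. For $m=0$ we take $\varepsilon_*=+\infty$.*

(iii) *If $v^k\in\Omega(\varepsilon^k)$ and $\{\varepsilon^k\lambda^k\}$ is bounded, then all accumulation points of $\{x^k\}$ lie in $\mathcal S$.*

*Proof.* Point (i). By compactness, $N^{-1}$ is bounded on the closure of $\mathcal S$. This gives the first inequality. It also gives the second, because (5) yields

$$\nabla_\lambda P=h-\sum_j\phi_j\beta_jA^Ta_j+2N\varphi.$$

Points (ii) and (iii). By point (i), $L+\|\varphi\|^2\ge\nu\|\lambda\|^2-C$ for some $\nu>0$. Also $\frac12\sum_jr_j\mu_j^2\le C_0(1+\|\lambda\|^2)$ for some $C_0>0$, and $\varepsilon P(v^0;\varepsilon)\le C$. Hence, by (4),

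$$\sum_j\frac{(b_j+\varepsilon r_j\mu_j)_+^2}{2r_j}+(\nu-C_0\varepsilon)\,\varepsilon\|\lambda\|^2\le C\quad\text{on }\Omega(\varepsilon).$$

Point (ii) follows with $\varepsilon_*=\nu/(2C_0)$, and is trivial if $m=0$. If $\varepsilon\lambda$ is bounded, so are $\varepsilon\mu$ and the displayed sum. No $r_j$ can then approach zero, since the numerator of its term would tend to $\alpha_i^2>0$. □

## 3. The search direction

### 3.1. The active-set estimate

Let $\mathcal A$ be the set of bounds $j$ with $b_j\ge-\varepsilon r_j\mu_j$. If both bounds on a variable qualify, only one of them, chosen arbitrarily, is kept. Let $\mathcal M$ be the set of variables with no bound in $\mathcal A$, and put

$$F=(g_{\mathcal M},h,b_{\mathcal A}),\qquad \hat g=\sum_{i\in\mathcal M}g_ie_i,\qquad R=\|h\|+\|b_{\mathcal A}\|+\varepsilon\|\hat g\|.$$

On bounded subsets of $\mathcal S\times\mathbb R^m$ we have

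$$\|h\|+\|\phi\|\le CR. \tag{6}$$

Indeed, a bound $j$ on $i\in\mathcal M$ has $\phi_j=-\varepsilon r_j\mu_j=O(\varepsilon|g_i|)$. For $j\in\mathcal A$ we have $\phi_j=b_j$ and, by (2) and $b_j+b_{j'}<0$,

$$|\phi_{j'}|\le(b_{j'})_++\varepsilon r_{j'}|\mu_{j'}|\le C|b_j|.$$

### 3.2. Definition of the direction $d$

The direction $d=(d_x,d_\lambda)$ is defined when $A_{\mathcal M}$ has rank $m$. Let $\Pi$ be the orthogonal projector onto

$$T=\{p\in\mathbb R^n:A^Tp=0,\ p_i=0\text{ for }i\notin\mathcal M\}.$$

Then $d_x=d_N+d_T$, and the components are obtained as follows.

- The vector $d_N$ is the minimum norm solution of $A^Tp=-h$, $a_j^Tp=-b_j$ ($j\in\mathcal A$). In particular $d_N\perp T$.
- With $y=\Pi(g+Hd_N)$, the vector $d_T\in T$ is the approximate solution of $\Pi Hp=-y$ described below.
- The vector $d_\lambda$ minimizes $\|(g+Hd_x+Ad_\lambda)_{\mathcal M}\|$.

This is Procedure ICP of [4], where $d_T$ is called $d_o$. The least squares residual in the last item is $\tau_{\mathcal M}$, where $\tau=\Pi(g+Hd_x)=y+\Pi Hd_T$. Thus, differentiating $F$ with the index sets held fixed,

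$$F'd=-F+(\tau_{\mathcal M},0,0). \tag{7}$$

To compute $d_T$, the conjugate gradient method is applied on $T$, starting from zero. It generates directions $s_0=-y,s_1,\dots$, from which we form

$$\nu_i=\frac{-y^Ts_i}{s_i^THs_i},\qquad t_\ell=\sum_{i<\ell}\nu_is_i,\qquad \tilde t_\ell=\sum_{i<\ell}|\nu_i|s_i. \tag{8}$$

The $t_\ell$ are the usual iterates. As long as no denominator vanishes, the elementary conjugate gradient identities hold whether or not $H$ is definite: the residuals $y+\Pi Ht_i$ are mutually orthogonal, and $-y^Ts_i=\|y+\Pi Ht_i\|^2$.

Let $c_1,c_2>0$, and let $\eta$ be a continuous function of $v$ with values in $[0,1)$ that vanishes at KKT pairs. Procedure PCGP of [4] stops at the first $\ell$ for which one of the following tests, taken in this order, succeeds.

(a) $\|y+\Pi Ht_\ell\|\le\eta\|y\|$. If $|y^Tt_\ell|\ge c_2\|y\|^2$, then $d_T=t_\ell$ when $y^Tt_\ell\le0$ and $d_T=-t_\ell$ when $y^Tt_\ell>0$. Otherwise $d_T=\tilde t_\ell$.

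(b) $|s_\ell^THs_\ell|\le c_1\|s_\ell\|^2$. Then $d_T=-y$ if $\ell=0$, and $d_T=\tilde t_\ell$ otherwise.

Orthogonality of the residuals gives $\ell\le n$.

**Remark 1.** The condition $\eta<1$ is tacit in [4]. Without it the procedure can return $d_T=0$ with $y\ne0$, contrary to [4, Proposition 3.3].

### 3.3. Properties of the direction $d$

**Proposition 3.1.** *On any bounded subset of $\mathcal S\times\mathbb R^m$, wherever $d$ is defined and uniformly in $\varepsilon$:*

(i) $\|y\|\le C\|d_T\|$ *and* $y^Td_T\le-\|d_T\|^2/C$;

(ii) *the quantities $\|F\|$, $R$ and $\|h\|+\|\phi\|$ are at most $C\|d\|$.*

*Proof.* Point (i). If $y=0$ then $d_T=0$, so let $y\neq0$. Then either $d_T=-y$ or $\ell\ge1$. In the latter case each term of the sums in (8) has norm at most $\|y\|/c_1$, and

$$-y^T\tilde t_\ell=\sum_{i<\ell}\frac{(y^Ts_i)^2}{|s_i^THs_i|}\ge\frac{\|y\|^4}{|y^THy|}\ge\frac{\|y\|^2}{\|H\|}.$$

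Hence every possible output satisfies $\|d_T\|\le C\|y\|$ and $-y^Td_T\ge\|y\|^2/C$. Both claims follow.

Point (ii). Since $\|d_T\|\le\|d\|$, point (i) gives $\|\tau\|\le C\|d\|$. Now use (7) and (6). □

## 4. Relations between the direction and the merit function

The algorithm tests the penalty parameter by means of the quantity

$$\psi=\nabla Q^Td-2\|\omega\|^2, \tag{9}$$

where

$$\omega=A_{\mathcal M}^T\big(W(Hd_x+Ad_\lambda)\big)_{\mathcal M}+\|h\|^2d_\lambda. \tag{10}$$

**Remark 2.** This is the function $\psi_1$ derived in [4, Appendix C]. Its expanded form in [4] has a misprint in the terms with coefficient $\varepsilon/2$, where the gradient formula requires $-\rho^2$ and $+\sigma^2$. We use the correctly differentiated expression (9), as the decomposition [4, (42)] requires.

By (5) and (7),

$$\nabla P^Td-\psi=2\varphi^T\varphi'd+2\|\omega\|^2, \tag{11}$$

$$A^Td_x=-h,\qquad a_j^Td_x=-b_j\quad(j\in\mathcal A). \tag{12}$$

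### 4.1. Small values of the penalty parameter

**Proposition 4.1.** *Let $\varepsilon\to0$ and $v\to\bar v\in\mathcal S\times\mathbb R^m$ along a sequence on which $\mathcal A$ is constant. Then each $\kappa_j$ has a positive limit,*

$$\bar b_j\ge0\quad(j\in\mathcal A),\qquad \bar b_j\le0\quad(j\notin\mathcal A), \tag{13}$$

*and*

$$\nabla Q=\frac1\varepsilon(X,0)+O(R),\qquad X=Ah+\sum_{j\in\mathcal A}\kappa_jb_ja_j+\varepsilon\hat g. \tag{14}$$

*Moreover $X\to\nabla V(\bar x)$.*

*Proof.* We have $\phi_j\to(\bar b_j)_+$, so $\kappa_j\to1/\bar r_j+(\bar b_j)_+/(2\bar r_j^2)>0$. By (6), the terms of $\nabla Q$ outside the square bracket in (5) are $O(R)$. We examine the sum inside the bracket one variable at a time.

If $j\in\mathcal A$, then $\phi_j=b_j$, so $\bar b_j\ge0>\bar b_{j'}$. Hence, eventually,

$$\phi_{j'}=-\varepsilon r_{j'}\mu_{j'}=O(\varepsilon b_j^2)=O(\varepsilon R).$$

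If $j$ is a bound on $i\in\mathcal M$, then $\phi_j=-\varepsilon r_j\mu_j$ is both $O(\varepsilon)$ and $O(R)$. Hence $\bar b_j\le0$ and $\kappa_j\phi_j=-\varepsilon\mu_j+O(\varepsilon R)$. By (2), the two bounds on $i$ together contribute $\varepsilon g_ie_i+O(\varepsilon R)$.

This proves (13) and (14). The limit of $X$ follows from (13) and the limits of the $\kappa_j$. □

**Proposition 4.2.** *Let the LICQ hold on $\mathcal F$, let $K\subset\mathcal S\times\mathbb R^m$ be compact, and let $\delta>0$. There are $\bar\varepsilon,\gamma>0$ such that, for $v\in K$ and $\varepsilon\le\bar\varepsilon$:*

(i) *$\psi\le-\gamma\|d\|^2$ whenever $d$ is defined and $\|d\|\le\delta$;*

(ii) *$\|\nabla P\|\ge\|h\|+\|\phi\|$, provided that Assumptions A and B hold.*

*Proof.* If either claim is false, it fails along a sequence of the kind considered in Proposition 4.1, with $\gamma\to0$ in the case of (i).

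Point (i). Along this sequence $\psi>-\gamma\|d\|^2$, so $d\neq0$. Taking the inner product of (14) with $d$ and using (12), we get

$$\frac1\varepsilon\Big(\|h\|^2+\sum_{j\in\mathcal A}\kappa_jb_j^2\Big)+2\|\omega\|^2\le\hat g^Td_x+O(R\|d\|)+o(\|d\|^2). \tag{15}$$

By Proposition 3.1(ii), $\hat g$ and $R$ are $O(\|d\|)$, so the right side is $O(\|d\|^2)$. Therefore $h$ and $b_{\mathcal A}$ are $O(\sqrt\varepsilon\|d\|)$, and $R=o(\|d\|)$.

Since $d$ is bounded, $R\to0$. By (13), $\bar x$ is feasible and the bounds in $\mathcal A$ are active at $\bar x$. By the LICQ, the matrix of the system defining $d_N$ has a limit of full row rank. Thus $d_N=O(R)=o(\|d\|)$.

As $d_T\in T$, we have $\hat g^Td_T=y^Td_T-d_N^THd_T$. Proposition 3.1(i) now gives

$$\hat g^Td_x\le-\|d_T\|^2/C+o(\|d\|^2).$$

Inserting this in (15) shows that $d_T$ and $\omega$ are $o(\|d\|)$. In particular $d_x=o(\|d\|)$. Since $\bar w_i=0$ for $i\notin\mathcal M$, formula (10) becomes $\omega=\bar Nd_\lambda+o(\|d\|)$. The matrix $\bar N$ is nonsingular, so $d_\lambda=o(\|d\|)$ too. This contradicts $d\ne0$.

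Point (ii). Along the sequence $\|\nabla P\|<\|h\|+\|\phi\|\le CR$, so $R>0$. Proposition 2.2(i) gives $\varphi=O(R)$. Hence $\nabla Q=O(R)$ by (5), and (14) yields

$$X=Ah+\sum_{j\in\mathcal A}\kappa_jb_ja_j+\varepsilon\hat g=O(\varepsilon R). \tag{16}$$

In the limit $\nabla V(\bar x)=0$, so $\bar x\in\mathcal F$ by Assumption B. By (13), $b_j\to0$ and $Wa_j\to0$ for $j\in\mathcal A$. Furthermore, by (2),

$$A^TW\hat g=\varphi+O(\|h\|^2+\|b_{\mathcal A}\|^2)=O(R).$$

Multiplying (16) by $A^TW$ therefore gives $A^TWAh=o(R)$. Since $A^TWA\to\bar N$, we get $h=o(R)$. The remaining terms of $X$ have disjoint supports, so $b_{\mathcal A}$ and $\varepsilon\hat g$ are $o(R)$ as well. Thus $R=o(R)$, a contradiction. □

### 4.2. Behavior near a KKT pair

**Proposition 4.3.** *Let $\bar v$ be a KKT pair satisfying the LICQ and the SSOSC, let $c_1<\bar c$, and fix $\varepsilon$. Then $d$ is defined near $\bar v$ and, as $v\to\bar v$:*

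(i) $v+d-\bar v=o(\|v-\bar v\|)$;

(ii) $\nabla P^Td=\psi+o(\|d\|^2)$;

(iii) $P(v+d)-P(v)=\frac12\nabla P^Td+o(\|d\|^2)$.

*Proof.* There are finitely many index sets, so it suffices to consider a sequence $v\to\bar v$ on which $\mathcal A$ is constant. Put $q=v-\bar v$. From $\phi\to0$ we get $\bar b_{\mathcal A}=0$, and $\bar\mu_j=0$ for the bounds on variables in $\mathcal M$. Hence $\bar g_{\mathcal M}=0$ and $F(\bar v)=0$. Also $\mathcal M\supseteq\mathcal M_0(\bar x)$, so $\bar A_{\mathcal M}$ has rank $m$ and $d$ is eventually defined.

Point (i). The square matrix $F'(\bar v)$ is nonsingular. Indeed, if $F'(\bar v)(p,p_\lambda)=0$, then $p$ is supported on $\mathcal M$, $\bar A^Tp=0$ and $(\bar Hp+\bar Ap_\lambda)_{\mathcal M}=0$. Thus $p^T\bar Hp=0$, the SSOSC gives $p=0$, and then $p_\lambda=0$.

Every limit of unit vectors taken from the spaces $T$ is admissible in Definition 3. So eventually $p^THp>c_1\|p\|^2$ on $T\setminus\{0\}$. The conjugate gradient procedure then stops by test (a), with $d_T=t_\ell=\tilde t_\ell$. By Proposition 3.1(i), $\|\tau\|\le\eta\|y\|=o(\|d\|)$. Linearizing (7) at $\bar v$ gives

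$$F'(\bar v)(d+q)=o(\|d\|+\|q\|).$$

Hence $d=-q+o(\|q\|)$.

Point (ii). We have $\bar h=0$ and $\bar W\bar g=0$, and by (2) the function $w_i$ vanishes to second order at $\bar x$ whenever $\bar g_i\ne0$. Therefore

$$\varphi'(\bar v)d=\bar A^T\bar W(\bar Hd_x+\bar Ad_\lambda)=\omega+o(\|d\|),$$

where the last step uses $\bar w_i=0$ for $i\notin\mathcal M$. By continuity, $\varphi'(v)d=\omega+o(\|d\|)$. By point (i) and $\bar\varphi=0$, we also have $\varphi(v)=-\omega+o(\|d\|)$. Substitution in (11) proves the claim.

Point (iii). By (5), $\nabla P$ is a continuous matrix times the vector $(h,\phi,\varphi)$. Each entry of this vector vanishes at $\bar v$, and is a $C^1$ function or the maximum of two such functions. Linearizing those functions gives, as $p\to0$ in $\mathbb R^{n+m}$,

$$\nabla P(\bar v+p)=G(p)+o(\|p\|),$$

with $G$ continuous and positively homogeneous of degree one. Integration along the segment from $\bar v$ yields

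$$P(\bar v+p)-P(\bar v)=\tfrac12G(p)^Tp+o(\|p\|^2).$$

Apply this with $p=q+d=o(\|q\|)$ and with $p=q$, and subtract:

$$P(v+d)-P(v)=-\tfrac12G(q)^Tq+o(\|q\|^2)=\tfrac12\nabla P(v)^Td+o(\|d\|^2).\qquad\square$$

**Remark 3.** If the LICQ holds on $\mathcal F$, Propositions 4.2(i) and 4.3 also give the descent property [4, Proposition 4.2]: for each $\varepsilon\le\bar\varepsilon$, we have $\nabla P^Td\le-\frac\gamma2\|d\|^2$ near $\bar v$.

## 5. The algorithm and its convergence

In our notation the algorithm of [4] reads as follows. All quantities are evaluated at $v^k$ with the current $\varepsilon$.

**Algorithm ExPAL**

*Data.* $v^0\in\mathcal S\times\mathbb R^m$, $\varepsilon=\varepsilon^0>0$, $\zeta\in(0,1)$, $\xi\in(0,1/2)$, and $\delta,c_3,c_4>0$. For $k=0,1,\dots$:

*Step 1.* If $v^k$ is a KKT pair, stop.

*Step 2.* If $d$ is not defined, go to Step 3. If $\nabla P^Td\le-\frac\varepsilon2\|d\|^2$, set $p^k=d$ and go to Step 5. Otherwise go to Step 4 if

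$$\|d\|+\big\|A_{\mathcal M}^Tg_{\mathcal M}+\|h\|\lambda\big\|\le\delta\quad\text{and}\quad\psi>-\varepsilon\|d\|^2, \tag{17}$$

and to Step 3 if not.

*Step 3.* Choose $z$ with $\nabla P^Tz\le-c_3\|\nabla P\|^2$ and $\|z\|\le c_4\|\nabla P\|$. If $\nabla P^Tz\le-\varepsilon(\|h\|^2+\|\phi\|^2)$, set $p^k=z$ and go to Step 5.

*Step 4.* Replace $\varepsilon$ by $\zeta\varepsilon$. Set $v^{k+1}=v^k$ if $v^k\in\Omega(\varepsilon)$, and $v^{k+1}=v^0$ otherwise. Begin the next iteration.

*Step 5.* Set $v^{k+1}=v^k+\theta_kp^k$, where $\theta_k$ is the largest of $1,\frac12,\frac14,\dots$ for which $x^{k+1}\in\mathcal S$ and $P(v^{k+1})\le P(v^k)+\xi\theta_k\nabla P^Tp^k$.

At a point that is not a KKT pair, $d\ne0$ by (3) and Proposition 3.1(ii). Hence both acceptance tests give $\nabla P^Tp^k<0$, and Step 5 is well defined. Every iterate belongs to $\Omega(\varepsilon)$ for the current $\varepsilon$.

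**Proposition 5.1.** *Let Assumptions A and B hold, and let Algorithm ExPAL generate an infinite sequence $\{v^k\}$. Then:*

(i) *the penalty parameter is eventually equal to a constant $\hat\varepsilon$;*

(ii) *the sequence is bounded if $\hat\varepsilon\le\varepsilon_*$, and in particular if $m=0$ or $\varepsilon^0\le\varepsilon_*$;*

(iii) *every accumulation point is a KKT pair;*

(iv) *if an accumulation point is an isolated KKT pair, the whole sequence converges to it.*

*If, moreover, $v^k$ converges to a KKT pair $\bar v$ satisfying the SSOSC, and $c_1<\bar c$, then:*

(v) *eventually $p^k=d$;*

(vi) *eventually $\theta_k=1$, and $\|v^{k+1}-\bar v\|=o(\|v^k-\bar v\|)$.*

*Under the hypotheses of [4], Assumptions A and B and the condition in (ii) are automatically satisfied.*

*Proof.* The last sentence follows from Proposition 2.1(i).

Point (i). Suppose that Step 4 is reached infinitely often, and consider only those iterations. Then $\varepsilon\to0$. By Proposition 2.2(ii), $\varepsilon\lambda\to0$, so $\varepsilon\mu\to0$ and $\phi$ is bounded. By Proposition 2.2(iii), we may pass to a subsequence on which $x\to\bar x\in\mathcal S$, the set $\mathcal A$ is constant, and Step 4 is always reached from the same step.

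Suppose this is Step 2. Since $\varepsilon\mu\to0$, we have $\mathcal M\supseteq\mathcal M_0(\bar x)$. By Assumption A, the matrix $A_{\mathcal M}^TA_{\mathcal M}+\|h\|I$ has a positive definite limit. Its product with $\lambda$ is bounded by (17), so $\lambda$ is bounded. The subsequence thus lies in a compact subset of $\mathcal S\times\mathbb R^m$, and (17) contradicts Proposition 4.2(i).

Suppose it is Step 3. Then $c_3\|\nabla P\|^2<\varepsilon(\|h\|^2+\|\phi\|^2)$, so eventually $\|\nabla P\|<\|h\|+\|\phi\|$. By Proposition 2.2(i), $\varphi$ and $\lambda$ are bounded. This contradicts Proposition 4.2(ii).

From now on we consider only iterations after the last update.

Point (ii). The set $\mathcal S$ is bounded, and Proposition 2.2(ii) bounds $\lambda^k$.

Point (iii). Let $v^k\to\bar v$ for $k\in\mathcal K$. By Proposition 2.2(iii), $\bar x\in\mathcal S$, so the decreasing sequence $P(v^k)$ converges. Put $\Delta_k=-\nabla P(v^k)^Tp^k$. Step 5 gives $\theta_k\Delta_k\to0$. For either choice of direction we have $\|p^k\|^2\le C\Delta_k$. Consequently $\|p^k\|\le C\|\nabla P(v^k)\|$ is bounded on $\mathcal K$, and along the whole sequence

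$$v^{k+1}-v^k=\theta_kp^k\to0. \tag{18}$$

We claim that $\Delta_k\to0$ on $\mathcal K$. This is clear for the indices with $\theta_k=1$. For the others, the trial point $v^k+2\theta_kp^k$ was rejected. It tends to $\bar v$, so eventually it was rejected for insufficient decrease. The mean value theorem then provides points $\tilde v^k\to\bar v$ with

$$(1-\xi)\Delta_k<\big(\nabla P(\tilde v^k)-\nabla P(v^k)\big)^Tp^k\to0,$$

which proves the claim.

Finally, $\|h\|^2+\|\phi\|^2\le C\Delta_k$ on $\mathcal K$. This is the test of Step 3 if $p^k=z$, and follows from Proposition 3.1(ii) if $p^k=d$. By (3), $\bar v$ is a KKT pair.

Point (iv). Let $\bar v$ be the isolated pair, and suppose that $v^k\not\to\bar v$. Choose $\varrho>0$ so small that the closed ball of radius $\varrho$ about $\bar v$ contains no other KKT pair and omits infinitely many iterates. By (18), infinitely many iterates satisfy $\varrho/2\le\|v^k-\bar v\|\le\varrho$. They accumulate at a point that is not a KKT pair, contrary to point (iii).

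Point (v). By Proposition 4.3(i), $d$ is eventually defined and tends to zero. Hence $F\to0$ by Proposition 3.1(ii), and the first inequality in (17) eventually holds. If $d$ is rejected at such an iteration, then $\psi\le-\hat\varepsilon\|d\|^2$, because no update occurs. For large $k$, Proposition 4.3(ii) then gives $\nabla P^Td\le-\frac{\hat\varepsilon}2\|d\|^2$, contradicting the rejection.

Point (vi). Eventually $x^k+d_x\in\mathcal S$. By Proposition 4.3(iii) and point (v),

$$P(v^k+d)-P(v^k)-\xi\nabla P^Td\le-\Big(\frac12-\xi\Big)\frac{\hat\varepsilon}2\|d\|^2+o(\|d\|^2)\le0$$

for large $k$. Thus $\theta_k=1$, and Proposition 4.3(i) gives the rate. □

**Remark 4.** A small curvature tolerance $c_1$ is also required in [4, Propositions 3.4 and 4.2], although the requirement is not repeated in the final theorem there. For $m=0$, point (v) holds with any $c_1$ by the same proof, since then $\psi=\nabla P^Td$ and $d=O(\|F\|)\to0$. Point (vi) does need the requirement. For $m=0$, $f=x^2/6$ on $[-1,1]$ and $c_1=1$, we have $d=-x/3$ near the solution, and the rate is at best linear.

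**Remark 5.** One additional test makes point (ii) unconditional for every $m$: go to Step 4 also when $\varepsilon\|\lambda^k\|>1$. By Proposition 2.2(ii) this happens finitely often, and the rest of the proof is unchanged.

## 6. Conclusions

The convergence of ExPAL follows from the gradient formula (5), used in two ways. As the penalty parameter tends to zero, its leading part (14) shows that neither test can keep reducing the parameter. Near a solution satisfying the SSOSC, and with a small curvature tolerance, its linearization shows that the truncated direction and the unit step are accepted. Neither strict complementarity nor third derivatives are used. The argument recovers the theorem of [4] and, under Assumptions A and B, applies to problems that do have equality constraints, with the proviso on boundedness in Proposition 5.1(ii).

## Appendix

### A. An example with unbounded multipliers

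This example is not used in the proof. It shows that the condition in Proposition 5.1(ii) cannot be omitted under Assumptions A and B.

Take $n=m=1$, $f=0$, $h(x)=x$, $l=-1$, $u=1$ and $\varepsilon\alpha>2$. Both assumptions hold. For $x$ in a compact subinterval of $(-1,1)$ and large positive $\lambda$, only the lower bound qualifies for $\mathcal A$. Thus $\mathcal M=\emptyset$ and $d$ is not defined. Moreover

$$P=-\Gamma(x)\lambda^2+\Gamma_1(x)\lambda+\Gamma_0(x),$$

where $\Gamma_0$ and $\Gamma_1$ are smooth and

$$\Gamma(x)=\frac\varepsilon2(\alpha+1-x)\frac{(1+x)^4}{(2+2x^2)^2}-\Big(\frac{(1-x^2)^2}{2+2x^2}+x^2\Big)^2 .$$

We have $\Gamma(-1)=-1$, $\Gamma(1)=\varepsilon\alpha/2-1>0$ and $\Gamma'(1)=-\varepsilon/2-4<0$. So the maximum of $\Gamma$ on $[-1,1]$ is positive and is attained at an interior point $x^*$.

On the ray $x=x^*$, $\lambda\to+\infty$, we have

$$\nabla_xP=O(\lambda),\qquad \nabla_\lambda P=-2\Gamma(x^*)\lambda+O(1),\qquad \|h\|^2+\|\phi\|^2=O(\lambda^2).$$

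Fix a large constant $t$. For large $\lambda$, the direction $z=(0,t\lambda)$ is admissible at Step 3 with suitable $c_3,c_4$, and it passes the test there. The unit step is accepted because $P$ is concave on the ray. Starting from $(x^*,\lambda^0)$ with $\lambda^0$ large, the algorithm therefore never updates $\varepsilon$, and $\lambda^k=(1+t)^k\lambda^0\to\infty$.
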